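# Tree Trimming with Real Weights in $O(NL\log^{1/2+\varepsilon}N)$ Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree trimming problem asks for a maximum-weight subtree of an $N$-node tree whose total length is at most $L$. Nishino et al. (2015) solve the rooted, multi-rooted and nested versions used in text summarization in $O(NL\log N)$ time. We give a randomized algorithm that always returns an optimal solution and solves all three in $O(NL\log^{1/2+\varepsilon}N)$ expected time, for every fixed $\varepsilon>0$. Lengths are nonnegative integers. Weights are arbitrary real numbers, which are only added, subtracted and compared, and all other computation uses words of $O(\log(NL))$ bits. For the rooted version the expected time is $O(L+NL/\log^{1/2-\varepsilon}L)$. The algorithm replaces real table entries by short labels that decide comparisons exactly, and it uses random sampling so that few entries need labels.

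## 1 Introduction

Several methods for summarization and sentence compression arrange textual units in a tree and output the best subtree that fits a length limit (Filippova and Strube, 2008; Hirao et al., 2013; Kikuchi et al., 2014). Nishino et al. (2015) gave one exact algorithm for these problems. They encode the feasible subtrees in a zero-suppressed binary decision diagram (ZDD) with $O(N\log N)$ nodes and run dynamic programming (DP) on it, spending $O(L)$ time per node.

There are two obstacles to improving this bound. First, the ZDD cannot be made smaller, as we show in Section 7. Second, the table entries are real numbers, so they cannot be packed into machine words and processed together. Even for the 0-1 knapsack problem with integer profits, the first general improvement on the textbook DP is recent, and it saves a factor of $\log\log N/\log\log\log N$ (Seddighin and Seddighin, 2026).

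In this paper we perform almost $\sqrt{\log L}$ steps of the DP for little more than the cost of one. The three problems can then be solved in $O(NL\log^{1/2+\varepsilon}N)$ expected time, for integer lengths and arbitrary real weights. Theorem 1 gives the precise bounds.

The algorithm rests on two ideas. A block of $k$ DP steps only compares old table entries offset by small integer combinations of $k$ weights. We show that labels of $O(k\log^2k)$ expected bits decide all these comparisons, whatever the magnitudes of the weights. The block can therefore be run on packed labels. However, labeling an entry costs more than the $k$ steps we want to save. The second idea is a recursive sampling procedure that reduces the block to a few instances, each with about $k$ times fewer numbers to label.

The output is always optimal, and randomness affects only the running time. The algorithm of Nishino et al. is deterministic, while our bound holds in expectation on every input. The improvement is asymptotic, and we make no claim about practical speed.

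## 2 Tree Trimming Problems

Each of the $N$ units has a real weight and a nonnegative integer length. Given a family of feasible sets of units and an integer $L\ge2$, we seek a feasible set of maximum weight among those of length at most $L$. A *subtree* is a nonempty connected set of nodes of a rooted tree, and its *top* is its node nearest the root.

**Sentence Extraction (rooted).** The units form a tree. The feasible sets are the subtrees that contain the root.

**Sentence Compression (multi-rooted).** A nonempty set $R$ of candidate nodes is also given. The feasible sets are the subtrees with top in $R$.

**Sentence Extraction & Compression (nested).** Each node $i$ of an outer tree carries an inner tree of units with a candidate set $R_i$. We choose a subtree of the outer tree that contains its root. For each chosen $i$, we then choose a subtree of its inner tree with top in $R_i$.

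The third problem contains the other two. Let $r=\max_i|R_i|$, so that $r\le N$, and $r=1$ for the rooted problem. The bound of Nishino et al. is $O(NL\log 2r)$.

We use a RAM with words of $\Theta(\log(NL))$ bits, the usual integer operations, and random integers at unit cost. Weights are kept in separate registers that support only addition, subtraction and comparison, also at unit cost. Logarithms are to base 2.

**Theorem 1.** *Fix $0<\varepsilon<1/2$. In this model, a randomized algorithm that never errs solves each of the three problems within both of the following bounds on expected time:*

$$\text{(a)}\quad O\big(NL\log^{1/2+\varepsilon}(2\min\{r,L\})\big),\qquad\qquad \text{(b)}\quad O\Big(L+\frac{NL\log 2r}{\log^{1/2-\varepsilon}L}\Big).$$

## 3 Max-Plus Formulas

A *table* is an array $f[0..L]$ over $\mathbb R\cup\{-\infty\}$. Define

$$(f\oplus g)[x]=\max\{f[x],g[x]\},\qquad (f\otimes g)[x]=\max_{0\le y\le x}\big(f[y]+g[x-y]\big).$$

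Tables form a commutative semiring, whose zero and unit we denote by $\mathbf 0$ and $\mathbf 1$. The table of a family of sets gives the maximum weight for each exact length. A *monomial* is a table with at most one finite entry, and $[v]$ is the monomial of the single unit $v$.

A *formula* is a binary tree with $\oplus$ or $\otimes$ at its internal nodes and monomials at its leaves. Its *size* is its number of leaves. Expanding it by distributivity gives its *terms*, each of which is a set of leaves. In the formulas constructed next, every term without a leaf $\mathbf 0$ describes a member of the family in question.

**Proposition 1.** *For an $n$-node tree with candidate set $R$, the table of the subtrees with top in $R$ has a formula of size $O(n\log 2|R|)$. If the subtrees must also contain a given node $c$, size $O(n)$ suffices. The nested problem has a formula of size $O(N\log 2r)$. Each formula can be built in time linear in its size bound.*

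*Proof.* The subtrees with top $v$ have the table

$$P_v=[v]\otimes\bigotimes_{u\text{ child of }v}(\mathbf 1\oplus P_u).\tag{1}$$

Let $c=v_0,v_1,\dots,v_h$ be the path from $c$ to the root. Let $B_i$ be formula (1) for $v_i$ with the factor for $v_{i-1}$ omitted. Put $\chi_i=\mathbf 1$ if $v_i\in R$, and $\chi_i=\mathbf 0$ otherwise. The subtrees that contain $c$ and have top in $R$ are given by

$$P_c\otimes\big(\chi_0\oplus B_1\otimes(\chi_1\oplus\cdots\oplus B_h\otimes\chi_h)\big),$$

which has size $O(n)$.

For the first claim, choose $c$ so that every component left by deleting it has at most $|R|/2$ candidates. Join the formula above by $\oplus$ to recursively built formulas for the components that have a candidate. There are at most $1+\log|R|$ levels of recursion, each of total size $O(n)$.

For the nested problem, take (1) for the outer root and replace each monomial $[i]$ by the formula of inner tree $i$. ∎

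We also need a standard way to cut a tree into small parts.

**Proposition 2.** *Given a binary tree with $n$ nodes and an integer $\kappa\ge1$, we can mark $O(n/\kappa)$ nodes in $O(n)$ time so that the unmarked nodes form $O(1+n/\kappa)$ components. Each component has fewer than $\kappa$ nodes and at most one marked child.*

*Proof.* Working upward, mark a node if it and the unmarked nodes connected to it from below number at least $\kappa$. This marks at most $n/\kappa$ nodes. Then mark all lowest common ancestors of marked nodes, which at most doubles the count. A component cannot have two marked children, because it would contain their lowest common ancestor. The top of each component is the root or a child of a marked node. ∎

## 4 Dynamic Programming Algorithm for Tree Trimming Problems

The algorithm builds the formula of Proposition 1, evaluates it in blocks, and backtracks to recover a solution. Its basic operation is the following *block update*, which we prove in Sections 5 and 6.

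**Proposition 3.** *Fix $0<\alpha<1/2$ and $\eta>0$, and let $k=\lfloor\log^\alpha L\rfloor$. Given a table $f$ and a formula $\psi$ of size at most $k$, we can compute $f\otimes\psi$ in $O(Lk^\eta)$ expected time.*

To evaluate a large formula, mark its nodes by Proposition 2 with $\kappa=k$. Algorithm 1 returns $f\otimes\varphi$ for any subformula $\varphi$ whose root is marked or is the top of a component. We call it on the whole formula with $f=\mathbf 1$.

> **Algorithm 1:** $\mathrm{Apply}(\varphi,f)$
>
> 1. If $\varphi$ is a leaf, or a component with no marked child, use one block update.
> 2. If the root is marked and $\varphi=\varphi_1\oplus\varphi_2$, return $\mathrm{Apply}(\varphi_1,f)\oplus\mathrm{Apply}(\varphi_2,f)$.
> 3. If the root is marked and $\varphi=\varphi_1\otimes\varphi_2$, return $\mathrm{Apply}(\varphi_2,\mathrm{Apply}(\varphi_1,f))$.
> 4. Otherwise let $\varphi'$ be the subformula at the marked child of the component. Write $\varphi=\psi_0\oplus(\psi_1\otimes\varphi')$ and return $(f\otimes\psi_0)\oplus\mathrm{Apply}(\varphi',f\otimes\psi_1)$.

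In step 4, $\psi_0$ is $\varphi$ with $\varphi'$ replaced by $\mathbf 0$. The formula $\psi_1$ is the product of the other operands of the $\otimes$-nodes on the path to $\varphi'$. The identity follows from distributivity, and both formulas have size at most $k$.

**Proposition 4.** *A formula of size $s$ can be evaluated in $O((1+s/k)Lk^\eta)$ expected time. A term attaining any given finite entry can be found within the same bound.*

*Proof.* Each marked node and each component is visited once. A visit costs $O(L)$ time and at most two block updates. To recover a term, keep all tables and backtrack through them. At a block update we try all terms of the block, which takes $O(k2^k)=O(L)$ time. ∎

*Proof of Theorem 1.* If $N<\frac12\log L$, enumerate all sets of units in $O(N2^N)=O(L)$ time. Otherwise take $\alpha=(1-\varepsilon)/2$ and $\eta=\varepsilon$. Then $k=O(N)$ and $k^{1-\eta}=\Omega(\log^{1/2-\varepsilon}L)$. Propositions 1 and 4 give (b), and (b) implies (a) when $r\le L$.

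Suppose $r>L$. For each inner tree with $n>L$ nodes, we compute its table $\bigoplus_{v\in R}P_v$ in advance. First make the tree binary by inserting at most $n$ non-candidate nodes of zero length and weight. This does not change the table. Apply Proposition 2 with $\kappa=L$, and process the marked nodes and components upward.

At a marked node use (1). For a component $C$ with marked child $u$,

$$\bigoplus_{v\in R\cap C}P_v=Q_0\oplus(Q_1\otimes P_u).$$

Here $Q_0$ is the table of the subtrees of $C$ with top in $R$, and $Q_1$ is the table of those that also contain the parent of $u$. If there is no marked child, only $Q_0$ appears. The same identity, with the top $v$ of $C$ as the only candidate, gives $P_v$.

In total we evaluate $O(n/L)$ formulas of size $O(L\log L)$ and form $O(n/L)$ products directly, in $O(L^2)$ time each. This takes $O(nL\log^{1/2+\varepsilon}L)$ expected time.

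Now represent each such inner tree by the $\oplus$ of $L+1$ monomials. Every other inner tree has at most $L$ candidates, so the formula for the whole problem has size $O(N\log L)$. Proposition 4 gives (a). Backtracking continues through the stored tables of the large inner trees. The algorithm runs whichever of the two methods has the smaller bound. ∎

## 5 Label Sizes

In this section and the next we fix one block $\psi$, padded with factors $\mathbf 1$ to exactly $k$ leaves. Let $l\in\{0,\dots,L\}^k$ and $w\in\mathbb R^k$ list the lengths and weights of the leaves, with zeros for a leaf $\mathbf 0$. Let $\mathcal F\subseteq\{0,1\}^k$ be the set of terms that avoid such leaves. Then

$$(f\otimes\psi)[x]=\max\{f[x-l\cdot S]+w\cdot S:\ S\in\mathcal F,\ l\cdot S\le x\}.\tag{2}$$

We may assume that $L$ exceeds any fixed constant. The letters $u,v$ now denote vectors in $\mathbb Z^k$, and $\|u\|$ is the maximum norm.

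Call a string *short* if it has $O(k\log^2k)$ bits. Vectors of norm $k^{O(1)}$ are short, and $\log L=k^{O(1)}$. Since $\alpha<1/2$, any $O(k)$ short strings have $o(\log L)$ bits in total. A function of such arguments that is computable in $L^{o(1)}$ time can therefore be tabulated in $L^{o(1)}$ time and then read in constant time. We build these lookup tables once per block update. In particular, we store the real numbers $w\cdot u$ for all vectors $u$ that occur below.

To break ties later, we allow the numbers being labeled to lie in $\mathbb R\times\mathbb Z^{O(1)}$, ordered lexicographically. A real number is identified with the element whose extra coordinates are zero. Addition and comparison still take constant time.

**Proposition 5.** *Let $U$ be a positive integer constant and $n\le2^{O(k\log k)}$. After $L^{o(1)}$ expected preprocessing time for the block, any numbers $f_1,\dots,f_n$ can be labeled in $O(nk\log^2k)$ expected time as follows. Each label is a sequence of short strings, of expected length at most 2. For all $j,j'$ and $\|u\|\le U$, the sign of*

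$$\Delta=f_j-f_{j'}+w\cdot u$$

*is given by one lookup on $u$ and the two strings at the last index present in both labels.*

*Proof.* Put $\Gamma=k^3$, $K=4\Gamma+2$ and $M=(2\Gamma+1)U$.

**Scales.** Let $\mathcal H=\{|w\cdot u|:\|u\|\le M\}$ and $\delta_1=\max\mathcal H$. While $\delta_i>0$, let $\delta_{i+1}$ be the largest element of $\mathcal H$ that is at most $\delta_i/2$. The sequence ends with $\delta_{H+1}=0$.

The subset sums of $\delta_1,\dots,\delta_H$ are distinct, and each has the form $w\cdot u$ with $\|u\|\le HM$. Hence $2^H\le(2HM+1)^k$, which gives $H=O(k\log k)$.

**Centers.** For $i\le H$, define a graph whose vertices are the pairs $\pi=(v,a)$ with $\|v\|\le\Gamma U$, $a\in\mathbb Z$ and $|a|\le\Gamma K$. It has $g=2^{O(k\log k)}$ vertices. Put $\mathrm{val}(\pi)=w\cdot v+a\delta_i/K$. Join $\pi$ and $\pi'$ if

$$|\mathrm{val}(\pi)-\mathrm{val}(\pi')+w\cdot u|\le\delta_i/K\quad\text{for some }\|u\|\le U.$$

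Such tests need no division, since we can multiply through by $K$.

Order the vertices, and let $c_\gamma(\pi)$ be the first vertex within distance $\gamma$ of $\pi$. We choose the order so that, for every $\pi$, the center $c_\gamma(\pi)$ changes at most $3\log g$ times as $\gamma$ grows. To see that this is possible, take a random order and list the vertices by distance from $\pi$. Each change requires a left-to-right minimum of the list. The number $Z$ of these minima satisfies $\mathbb E\,2^Z=\prod_{j\le g}(1+1/j)=g+1$. By Markov's inequality and a union bound, the order fails with probability at most $(g+1)/g^2<1/2$. We draw orders until one works.

For $\gamma\le\Gamma$, summing along a shortest path gives a vector $v_\gamma(\pi)$ with

$$\|v_\gamma(\pi)\|\le\Gamma U,\qquad \big|\mathrm{val}(\pi)-\mathrm{val}(c_\gamma(\pi))-w\cdot v_\gamma(\pi)\big|\le\Gamma\delta_i/K.\tag{3}$$

We tabulate $c_\gamma$ and $v_\gamma$ for every scale $i$.

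**One trial.** Give every index $j$ an empty string and the vector $v_j=0$. Call the following procedure on the set of all indices with $i=1$. Calls on empty sets are skipped.

> **Algorithm 2:** $\mathrm{Split}(J,i)$
>
> 1. Put $\rho_j=f_j-w\cdot v_j$ for $j\in J$, and let $\mu$ be a median of these numbers. Draw $\gamma$ uniformly from $\{1,\dots,\Gamma\}$.
> 2. Let $J^-=\{j\in J:\rho_j<\mu-\gamma\delta_i\}$ and $J^+=\{j\in J:\rho_j>\mu+\gamma\delta_i\}$, and let $J^0$ be the rest of $J$. Append $-$ or $+$ to the strings of $J^-$ and $J^+$, and call $\mathrm{Split}(J^-,i)$ and $\mathrm{Split}(J^+,i)$.
> 3. If $i=H+1$, append an end mark to the strings of $J^0$ and return.
> 4. For $j\in J^0$, let $a_j$ be the largest integer with $a_j\delta_i\le K(\rho_j-\mu)$. Append $(\gamma,a_j)$ to its string. Put $\pi_j=(v_j,a_j)$, and then replace $v_j$ by $v_\gamma(\pi_j)$.
> 5. Partition $J^0$ by the value of $c_\gamma(\pi_j)$, and call $\mathrm{Split}(\cdot,i+1)$ on each part.

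Each recursive call halves the set or advances the scale. An index thus takes part in at most $\log n+H+1=O(k\log k)$ calls. Each call appends $O(\log k)$ bits, so the strings are short. Each call also takes $O(\log k)$ time per index: we use linear-time selection, repeated doubling to multiply by $K$, and binary search among the stored multiples of $\delta_i$. A trial therefore costs $O(k\log^2k)$ per index.

Say that a call with $i\le H$ *spoils* $j\in J$ if either

- $\big||\rho_j-\mu|-\gamma\delta_i\big|\le\delta_i$, or
- $j\in J^0$ and $c_{\gamma-1}(\pi_j)\ne c_{\gamma+1}(\pi_j)$.

The value of $\pi_j$ does not depend on $\gamma$, so at most $3+6\log g$ choices of $\gamma$ spoil $j$. Over the whole trial, $j$ is spoiled with probability $O((k\log k)^2/\Gamma)\le1/2$.

Repeat independent trials, each on the indices spoiled in the previous one, until none remain. The label of $j$ lists its strings from the trials in which it took part. The bounds on expected length and time follow.

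**Decoding.** In the last trial containing both $j$ and $j'$, at least one of them is unspoiled. Read their two strings from that trial in parallel. The strings determine the current scale and the current vectors $v_j,v_{j'}$. At all times,

$$\Delta=(\rho_j-\rho_{j'})+w\cdot(v_j-v_{j'}+u).$$

Until the sign is found, we maintain that $j$ and $j'$ are in the same call $\mathrm{Split}(J,i)$ and that

$$|w\cdot(v_j-v_{j'}+u)|\le\delta_i.\tag{4}$$

This holds at the start, and it persists if both go to $J^-$ or both go to $J^+$.

Suppose they go to different sets among $J^-,J^0,J^+$. Then $|\rho_j-\rho_{j'}|>\delta_i$. For $i\le H$ this is because one of the boundaries $\mu\pm\gamma\delta_i$ lies between them, and the unspoiled one is farther than $\delta_i$ from it. For $i=H+1$ it is immediate. By (4), the order of the two sets gives the sign of $\Delta$.

Suppose both go to $J^0$. If $i=H+1$, then $\Delta=0$. Otherwise the strings determine

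$$\Delta'=\mathrm{val}(\pi_j)-\mathrm{val}(\pi_{j'})+w\cdot u,\qquad\text{and}\qquad|\Delta-\Delta'|<\delta_i/K.$$

If $|\Delta'|>\delta_i/K$, this gives the sign. If not, $\pi_j$ and $\pi_{j'}$ are equal or adjacent. The ball of radius $\gamma$ around either vertex then lies between the balls of radii $\gamma-1$ and $\gamma+1$ around the vertex of the unspoiled index. So the two centers agree, and both indices enter the same next call. By (3), their new vectors satisfy

$$|w\cdot(v_j-v_{j'}+u)|\le(2\Gamma+1)\delta_i/K=\delta_i/2.$$

The vector $v_j-v_{j'}+u$ has norm at most $M$, so the left side belongs to $\mathcal H$. It is therefore at most $\delta_{i+1}$, which restores (4).

This decoding uses only $u$, the two short strings and the preprocessed data, so it can be tabulated. ∎

## 6 Efficient Block Updates

We first cut the table into parts small enough for Proposition 5. We then run the block on packed labels. Finally, we reduce the number of entries that need labels.

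### 6.1 Cutting the table

Put $D=\lceil\log L\rceil+2$ and $m=2(2D+1)^k=2^{\Theta(k\log k)}$.

**Proposition 6.** *In $O(L)$ time we can construct pairs $(X,Y)$ with $X\subseteq Y\subseteq\{0,\dots,L\}$ such that:*

1. *The sets $X$ partition $\{0,\dots,L\}$, each $|Y|\le m/2$, and $\sum|Y|=O(L)$.*
2. *If $x\in X$, $S\in\{0,1\}^k$ and $l\cdot S\le x$, then $x-l\cdot S\in Y$.*
3. *Each $Y$ is sorted, and its elements have short names. The difference of two elements of the same $Y$ is a fixed function of their names.*

*Proof.* The nonzero integers $l\cdot u$ with $\|u\|\le2D+1$ have $L^{o(1)}$ prime divisors in total. Choose a prime $q\le L^{1/10}$ that divides none of them.

We first work modulo $q$. For a set $X$ of residues, let $\mathcal N(X)=\{x-l\cdot S:x\in X,\ S\in\{0,1\}^k\}$. While some residue $x_0$ is uncovered, put $X_0=\{x_0\}$ and define

$$Y_i=\mathcal N(X_i),\qquad X_{i+1}=\{x\text{ uncovered}:\mathcal N(\{x\})\cap Y_i\ne\emptyset\}.$$

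At the first $i$ with $|Y_{i+1}|\le2|Y_i|$, output $(X_{i+1},Y_{i+1})$ and declare $X_{i+1}$ covered. This happens for some $i\le\log q$. The sets $Y_i$ at which different searches stop are disjoint, so the output sets $Y_{i+1}$ have total size at most $2q$. A direct implementation takes $o(L)$ time.

Represent each residue of an output pair by an integer $x_0+l\cdot u$ with $\|u\|\le D$. If $x$ represents a member of $X_{i+1}$, then $x-l\cdot S$ is congruent to a representative in $Y_{i+1}$. By the choice of $q$, it equals that representative.

Let $p\le2L$ be the least multiple of $q$ above $L$. Translate each pair of sets of representatives by each of $0,q,\dots,p-q$, reduce modulo $p$, and discard the elements above $L$. The resulting pairs satisfy 1 and 2.

Name an element by its vector $u$ and by the quotient removed in the reduction modulo $p$. This quotient has absolute value $O(kD)$, so the names are short, and they determine differences. Finally, sort each set of representatives once by its residues modulo $p$. The sorted order of each translate is a cyclic shift of this order. ∎

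Group the pairs into $O(L/m)$ *batches*, each with $\sum|Y|\le m$. Add to each name the index of its pair within the batch. A batch defines a bipartite multigraph whose sides are the disjoint union of its sets $Y$ and the disjoint union of its sets $X$. An *arc* of type $S\in\mathcal F$ joins $y$ and $x$ if they belong to the same pair and $y+l\cdot S=x$.

We will use this graph in both directions. An *instance* calls one side the inputs and the other the outputs. It assigns to some inputs $z$ an expression $f_{j(z)}+w\cdot u(z)$. The numbers $f_1,\dots,f_n$ that occur are its *variables*, and $n\le m$. For an output $x$, let

$$A(x,j)=\max\{w\cdot(u(z)+S):\ j(z)=j,\text{ and an arc of type }S\text{ joins }z\text{ and }x\},$$

$$e(x,j)=f_j+A(x,j),$$

where an empty maximum is $-\infty$. A *top-$t$ list* of $x$ gives, in order, $t$ variables with the largest finite values $e(x,j)$, or all such variables if there are fewer. Each comes with a vector $u(z)+S$ attaining $A(x,j)$. Ties may be broken arbitrarily.

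By (2), the block update amounts to finding top-1 lists in every batch, where each $y$ with finite $f[y]$ has its own variable $f[y]$ and $u(y)=0$.

Fix an integer $d\ge\max\{2,3/\eta\}$ and put $b=\lceil k^{1/d}\rceil$. An instance has *level* $\ell\le d$ if each variable occurs at no more than $b^\ell$ inputs and $\|u(z)\|\le3^\ell-1$ for all $z$. The instances just described have level 0.

In an instance of any level, a variable occurs at $O(k)$ inputs. We pack their names and vectors into one word, which takes $O(m)$ time for all variables together. One lookup on this word and the name of $x$ then gives $A(x,j)$ and a vector attaining it. Thus *any single value $e(x,j)$ is available in constant time*.

### 6.2 Running a block on labels

**Proposition 7.** *For an instance of level $d$ with $n$ variables and for $t\le k$, all top-$t$ lists can be computed in $O(mt^2+nk\log^2k)$ expected time.*

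*Proof.* Label the variables by Proposition 5 with $U=2\cdot3^d$. A *record* consists of $j$, a vector $u$ and the label of $j$, and it stands for $f_j+w\cdot u$. An *array* lists the names of each $Y$ in order, each followed by a sorted list of at most $t$ records with distinct variables. Initially each input that has an expression holds the record for it. An element of $X$ uses its place in $Y$.

Apply $\psi$ to the array recursively:

- Leaf $i$ moves each list from $y$ to $y+l_i$, or to $y-l_i$ if the inputs are on the $X$ side, and adds the $i$-th unit vector to its records. A list is dropped if its destination is not in the same $Y$. A leaf $\mathbf 0$ drops all lists.
- A $\otimes$-node applies its two operands in succession.
- A $\oplus$-node applies its operands to two copies of the array and merges the results. At each place it keeps the best record of each variable and then the best $t$ of these. Ties are broken by $j$ and $u$.

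A record discarded in a merge is no better than one of the same variable, or than $t$ records of distinct variables, at the same place. Later moves change all of these equally, so discarding is safe. By property 2 of Proposition 6, every intermediate place along an arc lies in $Y$. The final lists at the outputs are therefore correct.

This procedure can run on a Turing machine with a constant number of tapes whose states and symbols are short strings. One tape holds the stack of arrays. Each node of $\psi$ needs a constant number of sweeps. A shift preserves order, so a leaf is handled by merging two sorted sequences of names. Comparing two records needs a scan of their labels and the lookup of Proposition 5, which is built into the transition function. Merging two lists costs $O(t)$ times their total length.

All comparisons are exact, so which records appear in which lists does not depend on the random labels. Each record has constant expected length. The machine thus makes $O(kmt^2)$ steps in expectation.

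To simulate the machine, store $k$ symbols per word. Its next $k$ steps depend only on the state, the offsets of the heads, and three words around each head. These make up $O(k)$ short strings, so one lookup performs all $k$ steps. The simulation, including writing the input and reading the output, takes $O(mt^2)$ expected time. ∎

### 6.3 Reducing the number of variables

Proposition 7 is fast when $n$ is about $m/k$, but a block update starts with up to $m$ variables. Each level of the following recursion reduces their number by a factor of about $b$.

Put $I=\lceil2\log k\rceil+3$ and $t_\ell=b\,(32(2I+1))^\ell$. For large $L$ we have $t_d\le k$. The notation $\tilde O$ hides powers of $\log k$ that depend only on $d$.

**Proposition 8.** *For an instance of level $\ell$ with $n$ variables, all top-$t_\ell$ lists can be computed in $\tilde O(mb^2+nb^\ell)$ expected time.*

*Proof.* We use downward induction on $\ell$. For $\ell=d$, apply Proposition 7 and note that $k\le b^d$.

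Let $\ell<d$, $t=t_\ell$ and $t'=t_{\ell+1}$. Append the index $j$ to $f_j$ as a new least significant coordinate. The finite values $e(x,j)$ at each output are then distinct. Let $P$ be the set of outputs whose lists are still unknown. We repeat the following round while $|P|>m/k^3$.

> **Algorithm 3:** one round
>
> 1. Sample each variable independently with probability $1/(8t)$. For $x\in P$, compute $\theta(x)=\max\{e(x,j):j\text{ sampled}\}$.
> 2. For $i=0,\dots,I$, form $P_i$ by taking each $x\in P$ with finite $\theta(x)$ with probability $2^{-i}$, all choices being independent. For every $j$, compute $h_i(j)=\min_{x\in P_i}(\theta(x)-A(x,j))$, which may be $+\infty$.
> 3. Let $\bar f_j=h_i(j)$ for the least $i$ with $h_i(j)\ge f_j$. If this value is $+\infty$, use the largest variable instead. If there is no such $i$, let $\bar f_j=f_j$. In all cases $\bar f_j\ge f_j$, and $\bar f_j$ has the form $f_{\sigma(j)}+w\cdot u$.
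> 4. Divide the variables with equal $\sigma(j)$ into as few *bundles* of size at most $b$ as possible. Form an instance with one variable of value $f_{\sigma(j)}$ per bundle, in which input $z$ has the expression $\bar f_{j(z)}+w\cdot u(z)$. Compute its top-$t'$ lists.
> 5. For $x\in P$, evaluate $e(x,j)$ for all $j$ in the bundles listed at $x$, and keep the best $t$ finite values. Accept this list and remove $x$ from $P$ if fewer than $t'$ bundles are listed, or if $t$ values were kept and all are at least the value of the last listed bundle.

**Correctness.** The value of a bundle at $x$ is the maximum of $\bar f_j+A(x,j)$ over its members. It is therefore at least $e(x,j)$ for each member $j$. Hence every accepted list is correct.

**Recursive calls.** Step 1 is one call on the instance restricted to the sample. It expresses each finite $\theta(x)$ as a sampled variable plus $w\cdot u$, with $\|u\|\le3^\ell$.

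For each $i$, step 2 is one call with the two sides exchanged, in which $x\in P_i$ has the expression $-\theta(x)$. We split each negated variable into copies that occur at no more than $b^{\ell+1}$ inputs. This adds at most $m/b^{\ell+1}$ variables. At each original input $z$ that has an expression, add $w\cdot u(z)$ to the best value returned. The maximum of these sums over $j(z)=j$ is $-h_i(j)$.

The vector in step 3 consequently has norm at most $2\cdot3^\ell$. The vectors in step 4 have norm at most $3^{\ell+1}-1$, and a bundle occurs at no more than $b^{\ell+1}$ inputs. All $I+3$ calls are thus on instances of level $\ell+1$.

**Progress.** Call a pair $(x,j)$ with $x\in P$ *true* if $e(x,j)>\theta(x)$, and *apparent* if $\bar f_j+A(x,j)>\theta(x)$. List the variables with finite $e(x,j)$ in decreasing order. The true pairs at $x$ come from those that precede the first sampled variable. So the expected number of true pairs is at most $8t|P|$.

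Condition on the sample of step 1. Where $\theta(x)=-\infty$, true and apparent pairs coincide. Now fix $j$, and list the other $x\in P$ with finite $A(x,j)$ by increasing $\theta(x)-A(x,j)$. The true pairs form a prefix of this list. Let $c_j$ be its length.

Step 3 selects the least $i$ for which $P_i$ misses this prefix. Every apparent pair in the list then precedes the first member of $P_i$, if there is one. The choice of $i$ depends only on the prefix. Given that $i$ is selected, the expected number of apparent pairs beyond the prefix is therefore at most $2^i-1$. An index $i\ge1$ is selected only if $P_{i-1}$ meets the prefix, which has probability at most $c_j2^{1-i}$. If no index is selected, every apparent pair is true. Hence the expected number of apparent pairs in the list is at most

$$c_j+\sum_{i=1}^{I}c_j2^{1-i}\,2^i=(2I+1)c_j.$$

In total there are at most $8t(2I+1)|P|=t'|P|/4$ apparent pairs in expectation.

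We claim that $x$ is removed if it has fewer than $t'$ apparent pairs and no variable of its top-$t$ list is sampled. This is clear if fewer than $t'$ bundles are listed. Otherwise the last listed bundle has value at most $\theta(x)$, so $\theta(x)$ is finite. The best $t$ variables then all exceed $\theta(x)$, so their bundles are listed, and step 5 accepts.

The first condition fails for at most $|P|/4$ outputs in expectation, and the second for at most $|P|/8$. Each round thus multiplies the expected size of $P$ by at most $3/8$, and the expected number of rounds is $O(\log k)$.

**Cost of a round.** Given the sample, no index is selected for $j$ with probability at most $c_j2^{-I}$. The expected number of such variables is at most $8tm2^{-I}\le m/k$. For every other $j$, the variable $\sigma(j)$ is sampled or is the largest variable. Each recursive call therefore has $O(n/b+m/b^{\ell+1}+m/k+1)$ variables in expectation.

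Since $b^{\ell+1}=O(k)$ and $k\le m$, the induction hypothesis bounds the expected cost of a call by $\tilde O(mb^2+nb^\ell)$. Step 5 evaluates at most $bt'$ values per output, each in constant time. All work outside the calls is $\tilde O(mb^2)$. These bounds hold whatever happened in earlier rounds, so the rounds together meet the claimed bound.

**The remaining outputs.** Now $|P|\le m/k^3$. Sample each variable with probability $1/k$ and apply Proposition 7 to the sample. Let $\theta(x)$ be the $t$-th value in the list of $x$, or $-\infty$ if the list is shorter.

Call $j$ *relevant* if $e(x,j)$ is finite and at least $\theta(x)$ for some $x\in P$. The top-$t$ lists of $P$ contain only relevant variables. Each $x$ contributes at most $tk$ relevant variables in expectation, so their expected number is at most $m/k$.

We find them by two uses of Proposition 7 with the sides exchanged. In the first, each $x\in P$ with finite $\theta(x)$ has its own variable $-\theta(x)$. As in step 2, this gives the minimum of $\theta(x)-A(x,j)$ over these $x$, which we compare with $f_j$. In the second, each other $x\in P$ has a variable 0. This finds the inputs joined to such an $x$ by an arc.

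A last use of Proposition 7, on the relevant variables, gives the missing lists. All four instances have $O(m/k)$ variables in expectation, so together they cost $\tilde O(mb^2)$. ∎

*Proof of Proposition 3.* Build the lookup tables and the batches in $O(L)$ expected time. Apply Proposition 8 with $\ell=0$ to each of the $O(L/m)$ batches. The total expected time is $\tilde O(Lb^2)=O(Lk^{3/d})=O(Lk^\eta)$. ∎

## 7 Discussion

Theorem 1 cannot be obtained by running the DP of Nishino et al. with a better order of the ZDD labels.

**Proposition 9.** *For every label order, a ZDD representing all subtrees of a complete binary tree with $N$ nodes has $\Omega(N\log N)$ nodes.*

*Proof.* Let $T_v$ consist of $v$ and its descendants. For each leaf $q\in T_v$, the accepting path of $T_v$ passes through a ZDD node $Z(v,q)$ labeled $q$.

Let $v$ have even depth and height at least 2. Call $(v,q)$ *good* if $q$ lies below a grandchild of $v$ whose subtree contains neither the first nor the last element of $T_v$ in the label order. At least half of the leaves below $v$ give good pairs, so there are $\Omega(N\log N)$ good pairs.

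Suppose $Z(v,q)=Z(v',q)$ for two good pairs with $v'$ below $v$. Exchanging the two paths at this node shows that both

$$\{a\in T_v:a<q\}\cup\{a\in T_{v'}:a\ge q\}\qquad\text{and}\qquad\{a\in T_{v'}:a<q\}\cup\{a\in T_v:a\ge q\}$$

are subtrees. Each contains $q$ and a node outside $T_{v'}$, namely the first or the last element of $T_v$. So each contains the parent $p$ of $v'$. The first set forces $p<q$ and the second forces $p\ge q$, a contradiction. ∎

When arithmetic on weights is expensive, larger blocks remove nearly the whole logarithmic factor from that part of the cost.

**Proposition 10.** *For every fixed $0<\varepsilon<1$, the three problems can be solved exactly with $O(NL\log^\varepsilon 2N)$ expected operations on weights, in $O(NL\log 2N)$ expected total time.*

*Proof.* Take $\alpha=1-\varepsilon/2$ and $\eta=\varepsilon/4$. We used $\alpha<1/2$ only to look up $O(k)$ short strings at once, when evaluating $A(x,j)$ and when simulating the Turing machine. Instead, process $\lceil k^\eta\rceil$ inputs or machine steps per lookup. This is possible because $k^{1+\eta}\log^2k=o(\log L)$.

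These two operations slow down by a factor $O(k^{1-\eta})$ and use no additional operations on weights. A block update now takes $O(Lk)$ expected time and $O(Lk^\eta)$ expected operations on weights. Since $k^{1-\eta}=\Omega(\log^{1-\varepsilon}L)$, the proof of Theorem 1(a) gives both bounds. ∎

## 8 Related Work

The $O(NL)$ algorithm for the rooted problem goes back to Johnson and Niemi (1983); see also Cho and Shaw (1997). For subtrees with an arbitrary top, Su et al. (2008) obtained $O(NL\log N)$ for a maximum-density variant. Nishino et al. (2015) obtained this bound for the three problems considered here, and Kumabe et al. (2018) derived it for connected subtrees from a framework based on tree automata. We know of no better published bound that holds for all $N$ and $L$. Subquadratic $(\min,+)$-convolution (Alman and Vassilevska Williams, 2026) speeds up products of full tables, but one such product already costs more than $NL$ when $N$ is much smaller than $L$.

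The closest work is that of Seddighin and Seddighin (2026) on 0-1 knapsack. They also add several items at once, by covering the table with small pieces modulo a number just above $L$. Their algorithm is deterministic and needs integer profits. It also regroups the items so that their lengths satisfy no short linear relation, which tree constraints do not permit in general. Since 0-1 knapsack is the rooted problem on a star, Theorem 1(b) applies to it. For $N\le L^{O(1)}$ this raises their saving to a power of $\log N$, in expected time and for real profits. Earlier, Pisinger (2003) saved a logarithmic factor for knapsack when the profits are small integers.

Several of our tools are borrowed. Table lookup for real $(\min,+)$ problems begins with Fredman (1976). Replacing numbers by short surrogates that preserve signs is in the spirit of Frank and Tardos (1987), and Fischer et al. (2026) give a real-to-integer reduction for shortest paths. In Proposition 5, the count of scales is an argument of Goemans reported by Radzik (1992), and the centers come from the random partitions of Calinescu et al. (2001). Proposition 6 uses region growing (Awerbuch and Peleg, 1990), and Proposition 7 uses the simulation of Turing machines by Hopcroft et al. (1975). Proposition 2 and Algorithm 1 follow Frederickson (1985) and Brent (1974).

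Proposition 8 is inspired by the sampling algorithm of Goddard et al. (1993) for set maxima. They bound the number of comparisons. Here we must bound the total time, although the sets are implicit and may have $2^k$ elements, and an element's value depends on the set.

## 9 Conclusion

We have reduced the time for rooted, multi-rooted and nested tree trimming with integer lengths and real weights from $O(NL\log N)$ to $O(NL\log^{1/2+\varepsilon}N)$ in expectation. The exponent $1/2$ arises because a block moves labels of about $k$ bits through $k$ steps, while one lookup reads about $\log L$ bits. We leave open whether the same bound can be achieved deterministically, and whether the multi-rooted and nested problems can be solved in $O(NL)$ time.
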